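# Beyond Boxes: A Jacobian Criterion for Acyclic Solution Sets of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathbf P_0$ theory of Facchinei, Kanzow, Ravindran and Gowda describes the solution sets of degenerate, nonmonotone variational inequalities on boxes. For smooth functions, its hypothesis can be checked on the Jacobian, one point at a time. We show that this passage from the Jacobian to the function does not require a box. Let $K\subseteq R^n$ be any compact convex set and let $f$ be continuously differentiable on $R^n$. If all affine problems on $K$ with the matrices $Df(x)$, $x\in R^n$, have acyclic solution sets, then so does the nonlinear problem, for every constant term. The converse holds when all homothetic copies of $K$ are considered. The sufficiency extends to unbounded closed convex sets when $f$ is globally Lipschitz and the hypothesis, together with properness, is imposed on the closure of the set of Jacobians. Under the same hypothesis on the regularized Jacobians, we obtain convergence of Tikhonov regularization to a nonempty bounded solution set, and stability of that set. On a simple polytope, the criterion says that the Jacobian has a nonnegative determinant on every face. The proof uses a cohomological form of Fourier inversion.

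## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, let $f:R^n\to R^n$ be continuous, and let $q\in R^n$. We write $\mathrm{SOL}(f,K,q)$ for the set of $x\in K$ that solve the *variational inequality*

$$\langle f(x)+q,\,y-x\rangle\ge 0\quad\text{for all } y\in K. \tag{1}$$

With $\Pi_K$ denoting the projection onto $K$, the *normal map* of this problem is

$$f_K(z):=f(\Pi_K z)+z-\Pi_K z. \tag{2}$$

The projection maps $f_K^{-1}(-q)$ homeomorphically onto $\mathrm{SOL}(f,K,q)$.

Suppose that $K$ is a box and $f$ is a continuous $\mathbf P_0$-function. Extending work of Facchinei [5] and Facchinei and Kanzow [6], Ravindran and Gowda [15] proved that

(a) the problem for $f(x)+\varepsilon x$ is uniquely solvable for each $\varepsilon>0$;

(b) a nonempty bounded solution set is connected and attracts the regularized solutions;

(c) such a solution set is stable under perturbations of $f$.

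A smooth function is $\mathbf P_0$ exactly when all its Jacobians are $\mathbf P_0$-matrices (Moré and Rheinboldt [13], following Gale and Nikaido [8]). Thus, on a box, the nonlinear problem behaves well as soon as each of its linearizations does. This is not a consequence of the mean value theorem, since an average of $\mathbf P_0$-matrices need not be $\mathbf P_0$.

It is natural to ask whether this principle survives on other convex sets. The extensions of $\mathbf P_0$ theory in [3], [7] assume a Cartesian product structure. The theorems of Mas-Colell [12] and Robinson [16] allow general polyhedra, but require nonzero determinants. The global inverse theorem of Hadamard and its Lipschitz version [14] likewise require local invertibility. The degenerate case is traditionally reached by perturbing to a nondegenerate one. On general sets no suitable linear perturbation need exist (see the example in Section 4).

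In this paper we establish the principle without any such perturbation. Call a compact set *acyclic* if it has the integral Čech cohomology of a point. Such a set is nonempty and connected. Call a continuous map $R^n\to R^n$ *acyclic* if it is proper and all its fibers are acyclic, and put

$$\mathcal A(K):=\{M\in R^{n\times n}: \text{the normal map } M_K \text{ is acyclic}\}.$$

By invariance of domain, $\mathcal A(K)$ contains every matrix whose affine problem is uniquely solvable for all $q$. For the semidefinite cone, these are the transformations with the GUS property of [9]. For bounded $K$, properness is automatic.

For a locally Lipschitz $f$, let $\mathcal J(f)$ be the closure of the union of the Clarke Jacobians $\partial f(x)$, $x\in R^n$. Our main result (Theorem 1) is the implication

$$\mathcal J(f)\subseteq\mathcal A(K)\ \Longrightarrow\ f_K\text{ is acyclic},$$

under the assumption

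$$K\text{ is bounded, or } f\text{ is globally Lipschitz.} \tag{B}$$

Theorem 2 gives a converse for compact $K$ and smooth $f$. Theorem 3 gives versions of (a)–(c) on arbitrary closed convex sets, under (B), with acyclicity in place of uniqueness. Corollary 1 turns the criterion into a sign condition on determinants when $K$ is a simple polytope.

Our method tests a map against half-spaces. Balreira [1] used preimages of hyperplanes in a related way for local diffeomorphisms. The inversion arguments below are modeled on the topological Radon transform of Schapira [17] and the Fourier transforms for sheaves in [11], [18].

## 2 Preliminary results

### 2.1 Null sets and sweeps

All spaces below are locally closed subsets of Euclidean spaces, and $H_c^*$ denotes sheaf cohomology with compact supports and integer coefficients. On compact spaces it agrees with Čech cohomology. We call $X$ *null* if $H_c^*(X)=0$. The empty set is null. We use the following standard facts [11, Chapters II and III].

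**(F1)** If $Y$ is closed in $X$, there is a long exact sequence
$$\cdots\to H_c^k(X\setminus Y)\to H^k_c(X)\to H^k_c(Y)\to\cdots.$$
In particular, a space is null if it has a finite filtration by closed sets with null differences.

**(F2)** If all fibers of a continuous map $X\to Y$ are null, then $X$ is null. A proper map with acyclic fibers induces an isomorphism on $H_c^*$.

**(F3)** For a decreasing sequence of closed sets, $H_c^*(\bigcap X_k)=\varinjlim H_c^*(X_k)$.

**(F4)** $H_c^{k+m}(X\times R^m)\cong H_c^k(X)$, and $X\times[0,\infty)$ is null.

Half-open intervals are therefore null. So is any closed convex set having a recession direction $d$ such that $-d$ is not a recession direction, because each line parallel to $d$ meets it in a closed half-line or not at all. This applies to closed half-spaces and to closed convex cones that are not subspaces.

**Definition 1** *A continuous function $h:X\to R$ is a sweep of $X$ if $\{h\le c\}$ is null for every $c\in R$.*

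**Lemma 1** *A uniform limit of sweeps of $X$ is a sweep of $X$.*

**Proof.** We may assume that $|h_k-h|\le 2^{-k}/4$. The null sets $\{h_k\le c+2^{-k}\}$ then decrease to $\{h\le c\}$, and (F3) applies. □

**Lemma 2** *Let $u:R^m\to R$ be locally Lipschitz. Suppose that $\|\zeta\|\ge\delta>0$ for all $x$ and all $\zeta\in\partial u(x)$. Then $u$ is a sweep.*

**Proof.** Let $e_x$ be the unit vector along the least-norm element of $\partial u(x)$. By convexity and upper semicontinuity of $\partial u$, we have $\langle\zeta,e_x\rangle\ge\delta/2$ for all $\zeta\in\partial u(y)$ with $y$ near $x$. A partition of unity gives a smooth vector field $V$ with $\|V\|\le1$ and $\langle\zeta,V(x)\rangle\ge\delta/2$ for all $\zeta\in\partial u(x)$.

The flow of $V$ is complete, and $u$ increases along it at rate at least $\delta/2$. Every orbit thus meets $\{u=c\}$ exactly once, at a time depending continuously on the initial point. Hence $\{u\le c\}$ is homeomorphic to $\{u=c\}\times[0,\infty)$. □

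### 2.2 A half-space criterion

**Proposition 1** *A continuous map $\Phi:R^n\to R^n$ is acyclic if and only if $\langle\xi,\Phi\rangle$ is a sweep for every $\xi\ne0$.*

**Proof.** If $\Phi$ is acyclic, then preimages of closed half-spaces are null by (F2).

For the converse, note that the hypothesis is unchanged when a constant is added to $\Phi$. It therefore suffices to show that $S:=\Phi^{-1}(0)$ is acyclic and that some neighborhood of $0$ has a bounded preimage. For $r\ge0$, let

$$W_r:=\{(\xi,z)\in R^n\times R^n:\ \langle\xi,\Phi(z)\rangle\le-r\|\xi\|\}.$$

The fiber of $W_r$ over each $\xi\neq0$ is null, and the fiber over $\xi=0$ is $R^n$. By (F1) and (F2),

$$H_c^*(W_r)\cong H_c^*(R^n). \tag{3}$$

We now project onto the variable $z$. For $r=0$, the fiber is $R^n$ when $z\in S$ and a closed half-space otherwise. Hence $H_c^*(W_0)\cong H_c^*(S\times R^n)$. By (3) and (F4), $H_c^*(S)$ is the cohomology of a point.

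For $r>0$, put $O_r:=\{z:\|\Phi(z)\|<r\}$. The fiber over $z\in O_r$ is $\{0\}$. Over any other $z$, it is a closed convex cone containing $-\Phi(z)$ but not $\Phi(z)$, so it is null. Hence $H_c^*(O_r)\cong H_c^*(W_r)$. Since $H^n_c(O_r)$ is free on the components of the open set $O_r$, (3) shows that $O_r$ is connected.

As $H_c^0(S)\ne0$, the set $S$ has a nonempty compact, relatively open subset $S_0$. Choose a bounded open $N\supseteq S_0$ with $\overline N\cap S=S_0$, and let $r:=\min_{\partial N}\|\Phi\|>0$. The connected set $O_r$ meets $N$ and misses $\partial N$, so $O_r\subseteq N$. In particular $S$ is compact, and therefore acyclic. □

If $K$ is bounded and $M^k\to M$, then $M^k_K\to M_K$ uniformly. Lemma 1 and Proposition 1 thus show that *$\mathcal A(K)$ is closed when $K$ is bounded.*

### 2.3 A substitution property

The next result is the key step. It allows a family of linear functions to be replaced by any nonlinear function whose gradients stay in that family. The family need not be convex.

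**Proposition 2** *Let $\pi:X\to R^m$ and $w:X\to R$ be continuous. Let $g:R^m\to R$ be locally Lipschitz, and let $A$ be the closure of $\bigcup_x\partial g(x)$. If $\langle a,\pi\rangle+w$ is a sweep of $X$ for every $a\in A$, then $g\circ\pi+w$ is a sweep of $X$.*

**Proof.** Fix $c\in R$ and consider

$$W:=\{(a,x,z)\in R^m\times R^m\times X:\ g(x)+\langle a,\pi(z)-x\rangle+w(z)\le c\}.$$

We first show that the fiber $W_a$ over each $a\in R^m$ is null.

If $a\in A$, project $W_a$ onto $x$. The fibers are sublevel sets of $\langle a,\pi\rangle+w$, and are null by hypothesis.

If $a\notin A$, project $W_a$ onto $z$. The fibers are sublevel sets of $g-\langle a,\cdot\rangle$. All generalized gradients of this function have norm at least $\operatorname{dist}(a,A)>0$, so the fibers are null by Lemma 2.

By (F2), every $W_a$ is null, and hence $W$ is null.

Now project $W$ onto $(x,z)$. When $x\ne\pi(z)$, the fiber is a closed half-space. The open part of $W$ where $x\ne\pi(z)$ is therefore null, and by (F1) so is its complement. This complement is homeomorphic to

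$$R^m\times\{z\in X: g(\pi(z))+w(z)\le c\}.$$

The conclusion follows from (F4). □

### 2.4 Limits of acyclic maps

The results of [10] and [15, Theorem 1] concern limits of univalent maps. We need the following counterpart for limits of acyclic maps.

**Proposition 3** *Let $\Phi:R^n\to R^n$ be a locally uniform limit of acyclic maps $\Phi_k$, and suppose that $S:=\Phi^{-1}(0)$ has a bounded connected component. Then $S$ is compact and acyclic. Moreover, let $N\supseteq S$ be bounded and open, and put $\delta:=\min_{\partial N}\|\Phi\|$. Then $\deg(\Phi,N,0)=\pm1$, and every acyclic map $\Phi'$ with $\sup_{\overline N}\|\Phi'-\Phi\|<\delta/2$ has all its zeros in $N$.*

**Proof.** A compact component of a locally compact Hausdorff space lies in a compact open subset. Let $S_0$ be such a subset of $S$. To begin with, take a bounded open $N\supseteq S_0$ with $\overline N\cap S=S_0$, and define $\delta$ as above.

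Suppose that $\Phi'$ is acyclic and $\sup_{\overline N}\|\Phi'-\Phi\|\le r<\delta/2$. By (F2), the set $\{\|\Phi'\|\le r\}$ is acyclic, hence connected. It contains $S_0$ and misses $\partial N$. Therefore

$$\{\|\Phi'\|\le r\}\subseteq N. \tag{4}$$

Each point of $S$ lies in $\{\|\Phi_k\|\le\delta/4\}$ for large $k$. Thus $S=S_0$, and (4) now holds for every bounded open $N\supseteq S$.

Pass to a subsequence with $\sup_{\overline N}\|\Phi_k-\Phi\|\le2^{-k}\delta/4$. For $k\ge2$, the acyclic sets $\{\|\Phi_k\|\le2^{-k}\delta\}$ lie in $N$ and decrease to $S$. By (F3), $S$ is acyclic.

Finally, $\Phi_k$ induces an isomorphism on $H_c^n(R^n)$, so it has degree $\pm1$. Its zeros lie in $N$, and the nearness property of the degree gives $\deg(\Phi,N,0)=\pm1$. □

## 3 The Main Result

**Theorem 1** *Let $K$ be a nonempty closed convex set and let $f:R^n\to R^n$ be locally Lipschitz. Assume (B) and $\mathcal J(f)\subseteq\mathcal A(K)$. Then:*

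*(a) The map $f_K$ is acyclic. In particular, $\mathrm{SOL}(f,K,q)$ is nonempty, compact and connected for every $q$.*

*(b) For Lebesgue almost every $q$, the solution is unique.*

*(c) If $\mathcal J(f)\subseteq\operatorname{int}\mathcal A(K)$, the solution is unique for every $q$.*

**Proof.** (a) Fix $\xi\neq0$ and put

$$g:=\langle\xi,f\rangle,\qquad \pi:=\Pi_K,\qquad w(z):=\langle\xi,z-\Pi_Kz\rangle.$$

By the chain rule [4, Theorem 2.6.6], $\partial g(x)=\{M^T\xi:M\in\partial f(x)\}$. Every $a$ in the set $A$ of Proposition 2 is thus a limit of vectors $(M^k)^T\xi$ with $M^k\in\mathcal J(f)$. For each $M\in\mathcal J(f)$, the function

$$\langle M^T\xi,\pi\rangle+w=\langle\xi,M_K\rangle \tag{5}$$

is a sweep by Proposition 1.

If $f$ is globally Lipschitz, then $\mathcal J(f)$ is compact, so $\langle a,\pi\rangle+w$ is itself of the form (5). If $K$ is bounded, it is a uniform limit of such functions, and Lemma 1 applies. In both cases it is a sweep.

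By Proposition 2, $g\circ\pi+w=\langle\xi,f_K\rangle$ is a sweep. Since $\xi\ne0$ was arbitrary, Proposition 1 shows that $f_K$ is acyclic.

(b) Let $Z_{i,t}:=\{z:(\Pi_Kz)_i=t\}$. For fixed $i$ these sets are disjoint, so all but countably many have measure zero. Choose a countable dense set $T_i$ of values $t$ for which $Z_{i,t}$ has measure zero. As $f_K$ is locally Lipschitz, the union of the sets $f_K(Z_{i,t})$, $1\le i\le n$, $t\in T_i$, has measure zero. For $-q$ outside this union, the connected solution set misses all the hyperplanes $x_i=t$, $t\in T_i$. It is therefore a single point.

(c) Suppose that $x\ne x'$ both belong to $\mathrm{SOL}(f,K,q)$. Choose $i$, and $t$ strictly between $x_i$ and $x'_i$, such that $Z_{i,t}$ has measure zero. By properness, some compact set $C$ contains $\mathrm{SOL}(f,K,q-p)$ for all $\|p\|\le1$. Let $\chi:R^n\to[0,1]$ be smooth with compact support, equal to $1$ on $\{y\in C:y_i=t\}$, and equal to $0$ at $x$ and $x'$.

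Choose a small $p$, with $\|p\|\le1$, such that $p-q\notin f_K(Z_{i,t})$. Put $\tilde f:=f-\chi p$. The Clarke Jacobians of $f$ over the support of $\chi$ form a compact subset of $\operatorname{int}\mathcal A(K)$. Hence part (a) applies to $\tilde f$ when $p$ is small enough, and $\mathrm{SOL}(\tilde f,K,q)$ is connected.

This set contains $x$ and $x'$, so it contains a point $y$ with $y_i=t$. Now $y\in\mathrm{SOL}(f,K,q-\chi(y)p)\subseteq C$, which forces $\chi(y)=1$. Thus $p-q\in f_K(Z_{i,t})$, a contradiction. □

**Remark 1** For bounded $K$, the class $\mathcal A(K)$ is closed, so the hypothesis just says that $\partial f(x)\subseteq\mathcal A(K)$ for each $x$. For unbounded $K$, the closure in $\mathcal J(f)$ is needed, as $f=\arctan$ on $K=R$ shows. Assumption (B) cannot simply be dropped either. On $K=R^2$, the familiar map

$$f(s,t)=\sqrt2\,e^{s/2}\big(\cos(te^{-s}),\ \sin(te^{-s})\big)$$

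has Jacobian determinant $1$, so $\mathcal J(f)\subseteq\mathcal A(R^2)$. Its nonempty fibers are infinite discrete sets.

On compact sets, the Jacobian condition is exact.

**Theorem 2** *Let $K$ be a nonempty compact convex set and let $f:R^n\to R^n$ be continuously differentiable. The following are equivalent:*

*(i) $Df(x)\in\mathcal A(K)$ for all $x\in R^n$.*

*(ii) $\mathrm{SOL}(f,x+\lambda K,q)$ is acyclic for all $x,q\in R^n$ and $\lambda>0$.*

**Proof.** For a matrix $M$, we have

$$x+\lambda\,\mathrm{SOL}(M,K,q)=\mathrm{SOL}(M,x+\lambda K,\lambda q-Mx).$$

Hence $\mathcal A(x+\lambda K)=\mathcal A(K)$, and Theorem 1 gives (i) $\Rightarrow$ (ii).

Assume (ii), fix $x$, and let $f^\lambda(y):=[f(x+\lambda y)-f(x)]/\lambda$. The same change of variables shows that $f^\lambda_K$ is acyclic. As $\lambda\to0$, the functions $f^\lambda$ converge to $Df(x)$ uniformly on $K$, so their normal maps converge uniformly on $R^n$. Lemma 1 and Proposition 1 give (i). □

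We turn to Tikhonov regularization. Write $S(\varepsilon):=\mathrm{SOL}(f+\varepsilon I,K,0)$ for $\varepsilon\ge0$, and let $\mathcal B$ be the open unit ball.

**Theorem 3** *Let $K$ be a nonempty closed convex set and let $f:R^n\to R^n$ be locally Lipschitz. Assume (B) and*

$$M+\varepsilon I\in\mathcal A(K)\quad\text{for all }M\in\mathcal J(f),\ \varepsilon>0. \tag{6}$$

*(a) For $\varepsilon>0$, the set $S(\varepsilon)$ is acyclic and depends upper semicontinuously on $\varepsilon$. If the matrices in (6) lie in $\operatorname{int}\mathcal A(K)$, it is a single point depending continuously on $\varepsilon$.*

*(b) If $S(0)$ has a bounded connected component, then $S(0)$ is compact and acyclic, and*

$$\max_{x\in S(\varepsilon)}\operatorname{dist}(x,S(0))\to0\quad\text{as }\varepsilon\to0.$$

*(c) In the situation of (b), for each $\eta>0$ there is a $\delta>0$ with the following property. If $\tilde f$ is continuous and $\|\tilde f-f\|<\delta$ on $S(0)+\eta\mathcal B$, then $\mathrm{SOL}(\tilde f,K,0)$ meets $S(0)+\eta\mathcal B$.*

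**Proof.** By Theorem 1, the maps $\Phi_\varepsilon:=(f+\varepsilon I)_K=f_K+\varepsilon\Pi_K$ are acyclic for $\varepsilon>0$. They depend continuously on $\varepsilon\ge0$, uniformly on bounded sets.

Apply Proposition 3 to $\Phi_{\varepsilon_0}$, taking for $N$ arbitrarily small neighborhoods of its zero set, and then project onto $K$. For $\varepsilon_0>0$ this gives the upper semicontinuity in (a), and for $\varepsilon_0=0$ it gives (b). The uniqueness in (a) is Theorem 1(c).

For (c), let $N:=f_K^{-1}(0)+\frac\eta2\mathcal B$ and $\delta:=\min_{\partial N}\|f_K\|$. Then $\Pi_K(\overline N)\subseteq S(0)+\eta\mathcal B$, so $\|\tilde f_K-f_K\|<\delta$ on $\overline N$. Hence $\deg(\tilde f_K,N,0)=\deg(f_K,N,0)=\pm1$, and $\tilde f_K$ has a zero in $N$. □

**Remark 2** Part (c) implies both the linear and the directional stability of [15]. On a box, the $\mathbf P$-matrices form an open subset of $\mathcal A(K)$. So (6) holds, in its interior form, whenever the Jacobians are $\mathbf P_0$-matrices.

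For a concrete case without product structure, let $K$ be a *simple polytope* in $R^n$: it is $n$-dimensional and each vertex lies on exactly $n$ facets. For a nonempty face $F$, including $F=K$, put

$$\det\nolimits_F M:=\det(Z^TMZ),$$

where the columns of $Z$ are an orthonormal basis of the subspace $T_F$ parallel to $F$. For a vertex this number is $1$. On a box, these numbers are the principal minors of $M$.

**Corollary 1** *Let $K$ be a simple polytope and let $f:R^n\to R^n$ be continuously differentiable. The following are equivalent:*

*(i) $\det_F Df(x)\ge0$ for all faces $F$ and all $x\in R^n$.*

*(ii) On every translate of $K$, the solution set is acyclic for every $q$.*

*(iii) On every translate of $K$, the solution set is connected for every $q$.*

*(iv) On every translate of $K$, the solution is unique for almost every $q$.*

**Proof.** Lemma 3 in the Appendix and Theorem 2 give (i) $\Rightarrow$ (ii). Clearly (ii) $\Rightarrow$ (iii). Solutions exist by compactness, so the proof of Theorem 1(b) gives (iii) $\Rightarrow$ (iv).

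Suppose that $\det_FDf(x)<0$. Translate $K$ so that $x$ lies in the relative interior of $F$, and take $v$ in the relative interior of the normal cone at $x$. Near $z=x+v$, the map $\Pi_K$ is the projection onto the affine hull of $F$. Thus $f_K$ is continuously differentiable there, with $\det Df_K(z)=\det_FDf(x)<0$.

Every value near $f_K(z)$ therefore has a preimage of index $-1$. But $f_K-I$ is bounded, so $f_K$ has degree $+1$. Each such value must have a second preimage, and (iv) fails. □

## 4 Appendix

We supply the linear input to Corollary 1. Step 4 of the proof adapts the line shelling idea of Bruggesser and Mani [2].

**Lemma 3** *If $K$ is a simple polytope and $\det_FM\ge0$ for every face $F$, then $M\in\mathcal A(K)$.*

**Proof.** Let $\nu_G$ be the outer unit normal of a facet $G$. For $\xi\ne0$, a *$\xi$-trimming* of $K$ is obtained by deleting all closed facets with $\langle\nu_G,\xi\rangle<0$, together with any collection of those with $\langle\nu_G,\xi\rangle=0$. Let $D_\xi(K)$ be the smallest $\xi$-trimming. We identify $a:=M^T\xi$ with the function $\langle a,\cdot\rangle$.

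*Step 1: it suffices to show that $a$ sweeps $D_\xi(K)$ for every $\xi\neq0$.* Write $z=x+v$, where $x=\Pi_Kz$ and $v$ is normal to $K$ at $x$. Then

$$\langle\xi,M_K(z)\rangle=\langle a,x\rangle+\langle\xi,v\rangle.$$

Project the sublevel set at height $c$ onto $x$. Over $x\notin D_\xi(K)$, a nonempty fiber is closed, convex and line-free, and has some $\nu_G$ as a recession direction. It is therefore null.

Over $D_\xi(K)$, we have $\|v\|\le C\langle\xi,v\rangle$ for a constant $C$. This part of the sublevel set thus maps properly onto $D_\xi(K)\cap\{a\le c\}$, with compact convex fibers. The reduction follows from (F1), (F2) and Proposition 1.

We prove the reduced statement by induction on the dimension. Thus we assume it for the proper faces of positive dimension, with $M$ compressed to $T_F$. For $n=1$ there are no such faces.

*Step 2: if $a$ sweeps one $\xi$-trimming, it sweeps all of them.* Partition a trimming $D$ according to the set $I$ of facets parallel to $\xi$ that contain a given point. The piece with $I=\emptyset$ is $D_\xi(K)$. Since $K$ is simple, every other nonempty piece is $D_\xi(F)$, where $F=\bigcap_{G\in I}G$ and $\xi\in T_F$. By induction, $a$ sweeps these other pieces. Filtering by $|I|$ and using (F1), we see that $a$ sweeps $D$ exactly when it sweeps $D_\xi(K)$.

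*Step 3: if $u\ne0$ and $\langle a,u\rangle\ge0$, then $a$ sweeps every $u$-trimming.* A line directed by $u$ either misses the trimming or meets it in a segment with its initial endpoint removed. Its intersection with a sublevel set of $a$ is then empty or half-open. Apply (F2).

*Step 4: $M$ is singular.* If $a=0$, use Step 3 with $u=\xi$. Otherwise choose $u\ne0$ with $M^Tu=0$ and $\langle a,u\rangle\ge0$, and put $\xi_t:=\xi+tu$. Then $M^T\xi_t=a$, so $\xi_t\neq0$.

For $t'$ near $t$, the set $D_{\xi_{t'}}(K)$ is a $\xi_t$-trimming. By Step 2, whether $a$ sweeps $D_{\xi_t}(K)$ is locally constant in $t$. For large $t$, this set is a $u$-trimming and Step 3 applies. Hence the statement holds at $t=0$.

*Step 5: $M$ is nonsingular.* Call $\xi$ generic if it is parallel to no facet and $M^T\xi$ is constant on no edge. Any $\xi\ne0$ is a limit of generic $\xi_k$ for which $D_{\xi_k}(K)$ is one fixed $\xi$-trimming. By Lemma 1 and Step 2, we may assume that $\xi$ is generic.

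Partition $D_\xi(K)\cap\{a\le c\}$ by relatively open faces. If $\max_Fa>c$, then $\operatorname{ri}F\cap\{a\le c\}$ is null, since each ray from the highest vertex of $F$ meets it in a half-open interval or not at all. By (F1), it remains to treat the faces contained in $\{a\le c\}$. Filter their contribution by the highest vertex, in increasing order of $a$.

Fix a vertex $p$ with $\langle a,p\rangle\le c$. Let $e_1,\dots,e_n$ be the edge vectors leaving $p$, and write $\xi=\sum\eta_ie_i$. Let $F_I$ be the face at $p$ spanned by the $e_i$ with $i\in I$, and put

$$B:=\{i:\eta_i>0\},\qquad L:=\{i:\langle a,e_i\rangle<0\}.$$

The face $F_I$ has highest vertex $p$ exactly when $I\subseteq L$. Its relative interior lies in $D_\xi(K)$ exactly when $B\subseteq I$. So the contribution of $p$ is the union of the sets $\operatorname{ri}F_I$ with $B\subseteq I\subseteq L$.

We claim that $B\ne L$. The principal minors of $P:=(\langle e_i,Me_j\rangle)$ are positive multiples of face determinants, hence nonnegative. Also $\langle a,e_i\rangle=(P^T\eta)_i$. If $B=L$, then $\eta_i(P^T\eta)_i<0$ for all $i$, so $(P^T+\Delta)\eta=0$ for a positive diagonal matrix $\Delta$. Expansion in principal minors gives $\det(P^T+\Delta)>0$, a contradiction.

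Thus either the contribution of $p$ is empty, or $B\subsetneq L$. In the latter case fix $i\in L\setminus B$ and filter by $|I\setminus\{i\}|$. The pieces are the sets $\operatorname{ri}F_I\cup\operatorname{ri}F_{I\cup\{i\}}$ with $i\notin I$. Each is an open cell together with one open facet, and is null by (F1), since the incidence number is $\pm1$. □

The following example shows that Corollary 1 cannot be obtained by adding a small linear term and invoking the strict theorems of [12], [16].

**Example.** Let $a_j,b_j\in R^2$ be as follows, with indices taken modulo $7$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $a_j$ | $(1,0)$ | $(1,2)$ | $(0,1)$ | $(-1,2)$ | $(-1,1)$ | $(-1,0)$ | $(-1,-1)$ |
| $b_j$ | $(1,0)$ | $(1,0)$ | $(0,0)$ | $(0,-1)$ | $(0,-1)$ | $(0,-1)$ | $(1,-1)$ |

For small $\rho>0$, the set

$$K:=\{(x,y)\in R^2\times[0,\rho]^2:\ \langle a_j,x\rangle+\langle a_j-b_j,y\rangle\le\|a_j\|\ \text{ for all } j\}$$

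is a simple polytope, combinatorially a heptagon times a square. Let $M(x,y):=(y,y)$. We show that *all face determinants of $M$ are nonnegative, but $M$ is not a limit of matrices with positive face determinants.*

A face is specified by the set $T\subseteq\{1,2\}$ of free $y$-coordinates and the set $J$ of active indices $j$. Its determinant has the sign of the bordered determinant $\det\begin{pmatrix}M&E\\-E^T&0\end{pmatrix}$, where the columns of $E$ are the active normals.

Let $m_j(T)$ take its coordinates in $T$ from $b_j$ and its other coordinates from $a_j$. Eliminating $y$ shows that the bordered determinant is zero for $|J|\le1$. For $J=\{j,j+1\}$, it equals

$$\det(a_j,a_{j+1})\,\det(m_j(T),m_{j+1}(T)).$$

The first factor is positive. For $T=\emptyset$ the two factors agree. For $T=\{1\},\{2\},\{1,2\}$, the values of the second factor are respectively

$$(2,1,0,0,0,0,1),\qquad(0,0,0,0,0,0,1),\qquad(0,0,0,0,0,1,1).$$

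Now suppose that matrices $M'\to M$ have positive face determinants. Let $H_T\to0$ be the $2\times2$ Schur complement on the $x$-variables obtained from $M'$ by deleting the fixed $y$-coordinates and eliminating the free ones. Put $G_T:=\operatorname{adj}H_T$. The faces with $J=\emptyset$ give $G_T\ne0$. Those with $J=\{j\}$ give

$$\langle a_j,G_Tm_j(T)\rangle+o(\|G_T\|)>0.$$

Moreover, $H_{\{1,2\}}-H_{\{1\}}=uw^T$ for some vectors $w$ and $u\to(0,1)$. Hence $(G_{\{1,2\}}-G_{\{1\}})u=0$.

Normalize the pair $(G_{\{1\}},G_{\{1,2\}})$ and pass to a limit. We obtain matrices with columns $(g,h)$ and $(g',h)$, not both zero, such that for all $j$,

$$b_{j1}\langle a_j,g\rangle+a_{j2}\langle a_j,h\rangle\ge0,\qquad b_{j1}\langle a_j,g'\rangle+b_{j2}\langle a_j,h\rangle\ge0.$$

The indices $j=4,5$ force $h=0$. The indices $j=1,2,7$ then force $g=g'=0$, because $a_1+a_2+2a_7=0$. This is a contradiction.

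**Concluding remarks** Under (B), the nonlinear problem inherits acyclicity from its linearizations on any closed convex set. Our results do not contain those of [15] for merely continuous functions on boxes. We have also not shown that the normal map is weakly univalent, or that stability forces a bounded solution set on general $K$. The proof of Proposition 2 uses the Jacobian condition on all of $R^n$, and we do not know whether, for compact $K$, it suffices to impose it on $K$.

## References

[1] E.C. Balreira, "Foliations and global inversion," *Commentarii Mathematici Helvetici*, 85 (2010) 73-93; arXiv:0808.0117.

[2] H. Bruggesser and P. Mani, "Shellable decompositions of cells and spheres," *Mathematica Scandinavica*, 29 (1971) 197-205.

[3] X. Chen and H. Qi, "Cartesian P-property and its applications to the semidefinite linear complementarity problem," *Mathematical Programming*, 106 (2006) 177-201.

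[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] F. Facchinei, "Structural and stability properties of $P_0$ nonlinear complementarity problems," *Mathematics of Operations Research*, 23 (1998) 735-745.

[6] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, 37 (1999) 1150-1161.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[8] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Mathematische Annalen*, 159 (1965) 81-93.

[9] M.S. Gowda and Y. Song, "On semidefinite linear complementarity problems," *Mathematical Programming*, 88 (2000) 575-587.

[10] M.S. Gowda and R. Sznajder, "Weak univalence and connectedness of inverse images of continuous functions," *Mathematics of Operations Research*, 24 (1999) 255-261.

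[11] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[12] A. Mas-Colell, "Homeomorphisms of compact, convex sets and the Jacobian matrix," *SIAM Journal on Mathematical Analysis*, 10 (1979) 1105-1109.

[13] J.J. Moré and W.C. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings," *Linear Algebra and its Applications*, 6 (1973) 45-68.

[14] B.H. Pourciau, "Hadamard's theorem for locally Lipschitzian maps," *Journal of Mathematical Analysis and Applications*, 85 (1982) 279-285.

[15] G. Ravindran and M.S. Gowda, "Regularization of $\mathbf P_0$-functions in box variational inequality problems," Research Report, August 1997 (revised October 1997).

[16] S.M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research*, 17 (1992) 691-714.

[17] P. Schapira, "Tomography of constructible functions," *Lecture Notes in Computer Science*, 948 (1995) 427-435.

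[18] D. Tamarkin, "Microlocal condition for non-displaceability," arXiv:0809.1584, 2008.
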